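# Learning the Dynamics of a Spatio-temporal Field with One Sensor That Never Stops

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what one mobile sensor can learn about a spatiotemporal field if it never stops and never measures the same place twice within a pass. The field is a combination of $n$ unknown, linearly independent analytic basis functions. Its weights follow a stationary linear Gaussian system with an invertible matrix $A$, and the sensor noise is independent of the field. The data are repeated passes along one path, and no correlation between passes is used. We prove that, for every such field and almost every path with at least $4n^2+2n$ waypoints, the data determine $A$ exactly up to similarity and multiplication by an explicit compact group. On such paths the decay rates are always determined, and for almost all dynamics the group is $\{\pm I\}$. We give a linear-algebraic algorithm that learns $A$ up to this ambiguity. We then find the shortest path that suffices. For $n\ge2$, any such basis, and almost all dynamics and paths, the eigenvalues of $A$ are locally identifiable if and only if there are at least $\lfloor 5n/2\rfloor$ waypoints. If $n\ge6$ and the basis values are also generic, one more waypoint determines the whole model up to similarity and a sign.

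*Key words:* Subspace Identification; Identifiability; Mobile Sensors; Spatio-temporal Fields.

## 1 Introduction

In this paper we study whether a moving sensor can tell variation in time from variation in space. Consider a ferry that records water temperature on each crossing, or an aircraft that records a chemical concentration along a survey line. Any two readings in one pass differ in both place and time. By the next pass, the field may have lost all correlation with its earlier state. If the spatial shapes of the modes are unknown, it is not clear that such data identify the dynamics.

In [Lan and Schwager], the authors model the field by static basis functions with weights $x_{t+1}=Ax_t+w_t$, and they learn $A$ by subspace identification. Each of their motion strategies measures some location at two consecutive times. Either a sensor pauses, or one sensor follows another, or a static reference sensor is added. We ask what can be learned when none of these is available. For stationary fields with invertible $A$, analytic basis functions and independent sensor noise, we find the exact ambiguity along almost every sufficiently long path. We also find the exact number of waypoints needed for generic local identifiability.

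Subspace methods for time-varying systems are well developed [Verhaegen and Yu, 1995, Dewilde and van der Veen, 1998]. They recover a realization up to a separate change of coordinates at each time, which does not fix the eigenvalues of $A$. Existing methods align the coordinates with side information. In [Felici et al., 2007], this is a known scheduling sequence. In modal analysis, it is a fixed sensor [Mevel et al., 2002, Marulanda et al., 2017] or a prescribed interpolation of the mode shapes [Matarazzo and Pakzad, 2018]. Our method begins with the standard realization step, but it aligns the coordinates using only the stationarity of the state. The covariance of the field at two adjacent waypoints at the same instant is never measured. It can, however, be extrapolated both forward and backward in time. Equating the two results gives an equation that is linear in $(A,A^{-1})$.

Our work is also related to identifiability from incomplete time series. Mixed-frequency autoregressions are treated in [Anderson et al., 2016], where the observation pattern is known and some variables are observed at every step. State-space models with a constant observation matrix are treated in [Barraquand and Gibaud, 2025]. Here every reading has its own unknown observation vector. For $n=1$ this is essentially the classical three-wave panel problem [Heise, 1969, Wiley and Wiley, 1970], and we are not aware of a solution for $n\ge2$. The mixing of spatial and temporal frequencies by a moving sensor is familiar in sampling theory [Unnikrishnan and Vetterli, 2013]. The group introduced below describes how much of this Doppler effect cannot be undone.

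Section 2 sets up the problem. Section 3 describes the ambiguity and the learning algorithm, and Section 4 determines the number of waypoints. Section 5 works through two examples, and Section 6 concludes. All proofs are in the appendix.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $n$, $L$, $N$ | Numbers of basis functions, waypoints and passes. |
| $c_t$ | Column vector of basis values at waypoint $\sigma_t$. |
| $\Sigma$, $K$ | Covariance of the weights, and of the readings in one pass. |
| $\mathcal I,\mathcal M,\mathcal F$ | Initial, middle and final times of a pass. |
| $f_t,g_t,W_t$ | Factors of $K$ and the matrix that relates them. |
| $G$ | Doppler group. |

## 2 Problem formulation

### 2.1 Spatiotemporal Field Model

We use the model of [Lan and Schwager]. On a connected open set $\mathcal Q\subset\mathbb R^2$, the field is
$$\phi(q,t)=C(q)x_t,\qquad x_{t+1}=Ax_t+w_t,\tag{1}$$
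where $x_t\in\mathbb R^n$ and $w_t\sim N(0,Q)$ is white with $Q\succ0$. We assume throughout that $A$ is stable and invertible. We also assume that $x_t$ is stationary, so its covariance satisfies $\Sigma=A\Sigma A^T+Q$.

The $n$ entries of $C$ are assumed to be real analytic and linearly independent, and we call such a basis *admissible*. Gaussian, Fourier and polynomial bases are admissible.

### 2.2 Mobile Sensor Model

A path is a list $\sigma=(\sigma_1,\dots,\sigma_L)\in\mathcal Q^L$. During a pass the sensor moves at every step and reads
$$y_t=c_t^Tx_t+v_t,\qquad c_t:=C(\sigma_t)^T,\qquad t=1,\dots,L.\tag{2}$$
Here time is counted from the start of the pass. The noise $v_t\sim N(0,R)$, with $R>0$, is white and independent of the field. This is more restrictive than [Lan and Schwager], where $v_t$ may be correlated with $w_t$.

The sensor makes $N$ passes along the same path, in disjoint time windows with arbitrary fixed gaps. The law of one pass is described by its covariance matrix,
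$$K_{tu}=c_t^TA^{t-u}\Sigma c_u+R\,\mathbf 1_{\{t=u\}},\qquad t\ge u.\tag{3}$$

"Almost every" refers to Lebesgue measure. Almost every path has distinct waypoints. A statement about almost every path applies, with probability one, to any planned path after a small perturbation drawn once from a density. For fixed $A$, the map $Q\mapsto\Sigma$ is linear and invertible, so null sets in $(A,Q)$ and in $(A,\Sigma)$ correspond.

### 2.3 Identifiability

A *model* is a tuple $\theta=(A,\Sigma,c_1,\dots,c_L,R)$ with $A$ stable, $\Sigma-A\Sigma A^T\succ0$ and $R>0$. Its *order* is the size of $A$. A model *fits* if its order is at most $n$ and (3) gives the true $K$.

The vectors $c_t$ of a candidate model are unrestricted, because the basis is unknown. Indeed, any vectors at distinct waypoints are the values of some admissible polynomial basis.

For invertible $\Gamma$, the model $(\Gamma A\Gamma^{-1},\Gamma\Sigma\Gamma^T,\Gamma^{-T}c_t,R)$ is *similar* to $\theta$ and has the same $K$. The *mirror model* $\theta^-=(-A,\Sigma,(-1)^tc_t,R)$ also has the same $K$. The eigenvalues are *locally identifiable* if they are the same for all fitting models near the true one.

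**Problem 1** *Describe the transition matrices of all fitting models, compute one of them from the data, and find how many waypoints are needed.*

## 3 Learning the A Matrix

### 3.1 A linear equation for the dynamics

For a model with invertible $A$, define
$$f_t=(A^t)^Tc_t,\qquad g_t=A^{-t}\Sigma c_t,\qquad W_t=A^{-t}\Sigma(A^{-t})^T.\tag{4}$$
Then $g_t=W_tf_t$, and $K_{tu}=f_t^Tg_u+R\,\mathbf 1_{\{t=u\}}$ for $t\ge u$.

For $L\ge 2n$, split the times into
$$\mathcal I=\{1,\dots,n\},\qquad\mathcal M=\{n+1,\dots,L-n\},\qquad\mathcal F=\{L-n+1,\dots,L\}.$$
Let $H=K_{\mathcal F,\mathcal I}$ be the covariance between the final and initial readings. A model is *normalized* if $g_i=e_i$ for $i\in\mathcal I$, where $e_i$ is the $i$-th coordinate vector. The next lemma is the usual realization step, written for our setting.

**Lemma 1** *Let $L\ge2n+1$. For every field, $H$ is invertible for almost every path. Whenever $H$ is invertible, every fitting model has order $n$, has an invertible transition matrix, and is similar to a unique normalized model. Every normalized fitting model satisfies*
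$$f_t^T=K_{t,\mathcal I}\ \ (t>n),\qquad g_u=H^{-1}K_{\mathcal F,u}\ \ (u\le L-n),\qquad R=K_{uu}-f_u^Tg_u\ \ (u\in\mathcal M).\tag{5}$$

The proof is in Appendix A.1.

Thus both $f_u$ and $g_u$ are known at the middle times. By (4), the unmeasured simultaneous covariance of two adjacent waypoints has two expressions:
$$f_u^TAg_{u+1}=c_u^T\Sigma c_{u+1}=f_{u+1}^TA^{-1}g_u.$$
Hence, for every normalized fitting model, the pair $(X,Y)=(A,A^{-1})$ solves the linear system
$$f_u^TXg_{u+1}=f_{u+1}^TYg_u,\qquad n<u<L-n.\tag{6}$$

### 3.2 The exact ambiguity

Write $P^*=\Sigma P^T\Sigma^{-1}$, which is the transpose in coordinates where $\Sigma=I$.

**Definition 1 (Doppler Group)** *Let $\mathcal A$ be the algebra of real matrices that commute with $A^t(A^t)^*$ for all $t\in\mathbb Z$. The Doppler group of the field is*
$$G=\{U\in\mathcal A:UU^*=I\}=\{U:UW_tU^T=W_t\text{ for all }t\in\mathbb Z\}.\tag{7}$$

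The two descriptions agree because $W_t\Sigma^{-1}=A^{-t}(A^{-t})^*$. The group is compact, contains $\pm I$, and satisfies $AGA^{-1}=G$. It does not depend on the basis or the path. A similarity conjugates $\mathcal A$ and $G$ in the same way as $A$.

**Theorem 1** *Fix a field as in Section 2 and let $L\ge4n^2+2n$. For almost every path the following hold, with the true model $\theta$ normalized.*

*(a) The solutions of (6) are exactly the pairs $(PA,A^{-1}P^*)$ with $P\in\mathcal A$.*

*(b) A matrix is the transition matrix of a fitting model if and only if it is similar to $UA$ for some $U\in G$.*

*(c) If $G=\{\pm I\}$, every fitting model is similar to $\theta$ or to $\theta^-$.*

The proof is in Appendix A.2.

To interpret the theorem, call a nonzero matrix $\Xi$ a *continuous symmetry* if $\Xi A=A\Xi$ and $\Xi Q+Q\Xi^T=0$. This says that the maps $e^{s\Xi}$ preserve the law of the weight process.

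**Corollary 1**

*(a) For every $U\in G$, the eigenvalues of $UA$ and $A$ have the same moduli, counted with multiplicity.*

*(b) If the field has a continuous symmetry, the matrices $UA$ near $A$ have a continuum of spectra. Otherwise, all matrices $UA$ near $A$ are similar to $A$.*

*(c) For almost every $(A,Q)$, only scalar matrices commute with both $AA^*$ and $A^*A$. In that case $G=\{\pm I\}$.*

The proof is in Appendix A.3.

**Remark 1** Suppose that $G=\{\pm I\}$ and that the passes are consecutive laps of a closed path with $L\ge4n^2+2n$. This is the case $N_s=r=1$ of [Lan and Schwager], for which a reference sensor is prescribed. The covariance between the last reading of one lap and the first of the next is $c_1^TA\Sigma c_L$, which is nonzero for almost every path. The mirror model multiplies it by $(-1)^L$. So for odd $L$, the moving sensor alone determines the model up to similarity. For even $L$, the mirror model gives the entire record the same law, and the sign cannot be learned.

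### 3.3 Learning Algorithm

The algorithm takes $n$ as given. It does not need the positions of the waypoints.

1. Let $\widehat K$ be the average of $yy^T$ over the $N$ passes, and compute $\widehat f_u,\widehat g_u$ from (5).
2. Form the $(L-2n-1)\times2n^2$ coefficient matrix of (6). Let $\widehat\Pi$ be the orthogonal projector onto the span of its right singular vectors with singular values at most $N^{-1/4}$.
3. Set $(\widehat X,\widehat Y)=\widehat\Pi\zeta$, where $\zeta\in\mathbb R^{2n^2}$ is an independent standard Gaussian vector drawn once.
4. Return $\widehat A=(\widehat X\widehat Y)^{-1/2}\widehat X$, using the principal square root.

**Theorem 2** *Under the hypotheses of Theorem 1, for almost every path, the following holds with probability one. The matrix $\widehat A$ is defined for all large $N$ and converges to $UA$ for some $U\in G$ depending on $\zeta$. Moreover, $\widehat A-UA=O_P(N^{-1/2})$.*

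The proof is in Appendix A.4.

**Remark 2** The constant in this rate depends on the field and the path. It can be very large, since $H$ consists of correlations across almost a whole pass. We make no claim of finite-sample efficiency.

## 4 Conditions on the Number of Waypoints

The algorithm treats $A$ and $A^{-1}$ as unrelated unknowns, and it uses quadratically many waypoints. For typical fields the information is present much earlier.

**Theorem 3** *Let $n\ge2$, and fix any admissible basis. For almost every $(A,Q,\sigma)$ the following hold.*

*(a) If $L<\lfloor5n/2\rfloor$, there is a smooth curve of fitting models through the true model along which the characteristic polynomial of the transition matrix has nonzero derivative. This holds even if $R$ is known.*

*(b) If $L\ge\lfloor5n/2\rfloor$, every fitting model near the true model is similar to it.*

The proof is in Appendix A.5.

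The next theorem also excludes distant models. Here the basis values $c_t$ are required to be generic as well.

**Theorem 4** *Let $n\ge2$ and $L\ge\max\{\lfloor5n/2\rfloor+1,\ 2n+4\}$. For almost every true model $\theta=(A,\Sigma,c_1,\dots,c_L,R)$ of order $n$, every fitting model is similar to $\theta$ or to $\theta^-$.*

The proof is in Appendix A.6.

**Remark 3** For $n\ge6$, the bound in Theorem 4 is one more than the threshold in Theorem 3. For example, with $n=8$ and a generic model, 19 waypoints leave a continuum of spectra. With 20 waypoints the spectrum is determined locally, and with 21 it is determined up to a common sign.

## 5 Examples

### 5.1 A Traveling Wave

Let $C(q)=[\cos(k\cdot q)\ \ \sin(k\cdot q)]$ with $k\ne0$. Let $A=a\,\mathrm{Rot}(\omega)$, where $0<a<1$ and $\mathrm{Rot}(\omega)$ is the rotation through $\omega$. Then
$$W_t=a^{-2t}\,\mathrm{Rot}(-\omega t)\,\Sigma\,\mathrm{Rot}(\omega t).$$

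If the field has the same variance everywhere, then $\Sigma$ is scalar and $G=O(2)$. The sensor learns $a$, but every frequency fits the data. This is the classical Doppler ambiguity.

Now suppose that the variance is not constant and that $\omega\notin\frac\pi2\mathbb Z$. The matrices $a^{2t}W_t$ for $t=-1,0,1$ are three distinct points on a circle in a plane of constant positive trace. They therefore span the symmetric $2\times2$ matrices, and (7) gives $G=\{\pm I\}$. So any spatial variation in the variance, however small, determines the eigenvalues $ae^{\pm i\omega}$ up to a common sign.

### 5.2 A Diffusing Field

Let $Q=I$, and let $A$ be symmetric with distinct eigenvalues in $(0,1)$. Then $A^*=A$, and $\mathcal A$ consists of the matrices that are diagonal in the eigenbasis of $A$. The group $G$ consists of the $2^n$ sign changes of the modes. A learner who knows that the eigenvalues are positive recovers all of them.

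## 6 Conclusions and Future Work

Under the assumptions of Section 2, one sensor can learn the dynamics of a field without pauses, followers or a reference sensor. Along almost every sufficiently long path, the only ambiguity in $A$ beyond similarity is the Doppler group, which is generically a sign. The threshold for generic local identifiability is $\lfloor5n/2\rfloor$ waypoints when $n\ge2$.

Several questions remain. We have not decided global uniqueness at exactly $\lfloor5n/2\rfloor$ waypoints, and we have no efficient algorithm for paths of length $O(n)$. It would also be useful to allow sensor noise that is correlated with the process noise, and to design paths for which (6) is well conditioned.

## References

[Anderson et al., 2016] Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L., and Zamani, M. (2016). Multivariate AR systems and mixed frequency data: G-identifiability and estimation. *Econometric Theory*, 32(4):793–826.

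[Barraquand and Gibaud, 2025] Barraquand, F. and Gibaud, J. (2025). Identifiability of linear stochastic state-space models with application to ecology. arXiv:2508.08714.

[Dewilde and van der Veen, 1998] Dewilde, P. and van der Veen, A.-J. (1998). *Time-Varying Systems and Computations*. Kluwer.

[Felici et al., 2007] Felici, F., van Wingerden, J.-W., and Verhaegen, M. (2007). Subspace identification of MIMO LPV systems using a periodic scheduling sequence. *Automatica*, 43(10):1684–1697.

[Heise, 1969] Heise, D. R. (1969). Separating reliability and stability in test-retest correlation. *American Sociological Review*, 34(1):93–101.

[Joseph and Murthy, 2021] Joseph, G. and Murthy, C. R. (2021). Controllability of linear dynamical systems under input sparsity constraints. *IEEE Transactions on Automatic Control*, 66(2):924–931.

[Lan and Schwager] Lan, X. and Schwager, M. Learning a linear dynamical system model for spatio-temporal fields using a group of mobile sensing robots. Manuscript.

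[Marulanda et al., 2017] Marulanda, J., Caicedo, J. M., and Thomson, P. (2017). Modal identification using mobile sensors under ambient excitation. *Journal of Computing in Civil Engineering*, 31(2):04016051.

[Matarazzo and Pakzad, 2018] Matarazzo, T. J. and Pakzad, S. N. (2018). Scalable structural modal identification using dynamic sensor network data with STRIDEX. *Computer-Aided Civil and Infrastructure Engineering*, 33(1):4–20.

[Mevel et al., 2002] Mevel, L., Basseville, M., Benveniste, A., and Goursat, M. (2002). Merging sensor data from multiple measurement set-ups for non-stationary subspace-based modal analysis. *Journal of Sound and Vibration*, 249(4):719–741.

[Shafarevich, 2013] Shafarevich, I. R. (2013). *Basic Algebraic Geometry 1*. Springer, third edition.

[Tanigawa, 2015] Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, 113:123–140.

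[Unnikrishnan and Vetterli, 2013] Unnikrishnan, J. and Vetterli, M. (2013). Sampling and reconstruction of spatial fields using mobile sensors. *IEEE Transactions on Signal Processing*, 61(9):2328–2340.

[Verhaegen and Yu, 1995] Verhaegen, M. and Yu, X. (1995). A class of subspace model identification algorithms to identify periodically and arbitrarily time-varying systems. *Automatica*, 31(2):201–216.

[Wiley and Wiley, 1970] Wiley, D. E. and Wiley, J. A. (1970). The estimation of measurement error in panel data. *American Sociological Review*, 35(1):112–117.

## A Proofs

We use repeatedly the fact that a nonzero real analytic function on a connected open set vanishes only on a null set. In particular, if an analytic matrix function has rank $r$ at one point, it has rank at least $r$ almost everywhere.

### A.1 Proof of Lemma 1

We start with a cyclic-subspace argument of the kind used for controllability with sparse inputs [Joseph and Murthy, 2021].

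**Lemma 2** *Let $\Psi$ be an invertible linear map of a finite-dimensional space, $V_0$ an invariant subspace, and $\mathcal S$ a set of vectors. Let $V_1$ be the smallest invariant subspace containing $V_0$ and $\mathcal S$, and put $d=\dim V_1/V_0$. For every integer $k_0$ there are $s_1,\dots,s_d\in\mathcal S$, with repetition allowed, such that the vectors $\Psi^{k_0+k}s_k$ form a basis of $V_1/V_0$.*

**Proof.** We use induction on $d$. If $d>0$, choose $s\in\mathcal S\setminus V_0$. Let $V'$ be the smallest invariant subspace containing $V_0$ and $s$, and put $p=\dim V'/V_0$. The vectors $s,\Psi s,\dots,\Psi^{p-1}s$ form a basis of $V'/V_0$, and so do their images under $\Psi^{k_0+1}$. Take $s_1=\dots=s_p=s$, and apply the induction hypothesis to $V'$ and $k_0+p$. ∎

**Proof of Lemma 1.** We have $H=[f_t^T]_{t\in\mathcal F}\,[g_u]_{u\in\mathcal I}$, and the vectors $C(q)^T$ span $\mathbb R^n$. Apply Lemma 2 with $\Psi=A^T$ and $\mathcal S=\{C(q)^T\}$, and again with $\Psi=A^{-1}$ and $\mathcal S=\{\Sigma C(q)^T\}$. This gives final and initial waypoints for which both factors are invertible. Hence $H$ is invertible for almost every path.

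For any fitting model, written here without primes,
$$H=[c_t^TA^{t-n-1}]_{t\in\mathcal F}\;A\;[A^{n-u}\Sigma c_u]_{u\in\mathcal I}.$$
If $H$ is invertible, the order must be $n$, and both $A$ and $[g_1\cdots g_n]$ must be invertible. A similarity sends $g_u$ to $\Gamma g_u$ and $f_t$ to $\Gamma^{-T}f_t$, so exactly one $\Gamma$ normalizes the model. In the normalized model, $K_{t,\mathcal I}=f_t^T$ for $t>n$. Thus $H=[f_t^T]_{t\in\mathcal F}$, and the rest of (5) follows. ∎

### A.2 Proof of Theorem 1

**Proof.** (a) A similarity conjugates the solutions of (6), so we may compute in fixed coordinates with $\Sigma=I$. Substitute $X=PA$ and $Y=A^{-1}P'$, and define
$$\Phi(P,P')=(APA^{-1},AP'A^{-1}),\qquad\ell_{q,q'}(P,P')=C(q)(P-P'^T)C(q')^T.$$
By (4), equation $u$ of (6) becomes
$$\ell_{\sigma_u,\sigma_{u+1}}\big(\Phi^u(P,P')\big)=0.$$

Let $\mathcal V$ be the span of the functionals $\ell_{q,q'}\circ\Phi^u$ over all $q,q'\in\mathcal Q$ and $u\in\mathbb Z$. A pair is annihilated by $\mathcal V$ exactly when
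$$A^uPA^{-u}=(A^uP'A^{-u})^T\quad\text{for all }u.$$
For $u=0$ this says $P'=P^T$. The other conditions then say $PW_u=W_uP$. So the annihilator of $\mathcal V$ is $\{(P,P^T):P\in\mathcal A\}$, and $\dim\mathcal V\le2n^2-1$.

It remains to find one path whose equations span $\mathcal V$, since analyticity then gives almost every path. Let $\Psi\ell=\ell\circ\Phi^2$. Apply Lemma 2 first with $V_0=0$ and $\mathcal S=\{\ell_{q,q'}\circ\Phi^{n+1}\}$. It provides pairs $(\sigma_u,\sigma_{u+1})$ for the $d_1$ times
$$u=n+1,\ n+3,\ \dots,\ n+2d_1-1.$$
The corresponding equations span all the functionals whose exponent has the parity of $n+1$.

Apply the lemma again, with this span as $V_0$ and with $\mathcal S=\{\ell_{q,q'}\circ\Phi^{n+2}\}$. It provides pairs for the $d_2$ times
$$u=n+2d_1+2,\ n+2d_1+4,\ \dots,\ n+2d_1+2d_2.$$
Together the equations span $\mathcal V$, and $d_1+d_2=\dim\mathcal V$. The pairs occupy disjoint times, the last of which is at most $n+4n^2-1\le L-n$. So they can all be placed on one path.

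(b) Let $A'$ be the transition matrix of a normalized fitting model. By Lemma 1, $(A',A'^{-1})$ solves the same system (6). By (a), $A'=PA$ and $A'^{-1}=A^{-1}P^*$ with $P\in\mathcal A$. Multiplying gives $PP^*=I$, so $P\in G$.

Conversely, let $U\in G$ and $A'=UA$. Then $A'W_{t+1}A'^T=UW_tU^T=W_t$ for all $t$. By induction in both directions from $t=0$,
$$A'^{-t}\Sigma(A'^{-t})^T=W_t\qquad(t\in\mathbb Z).\tag{8}$$
In particular $\Sigma-A'\Sigma A'^T=Q\succ0$, so $A'$ is stable. Put $c_t'=(A'^{-t})^Tf_t$. The model $(A',\Sigma,c_t',R)$ has the same $f_t$ and $W_t$ as $\theta$. It therefore has the same $g_t$ and the same $K$.

(c) By the proof of (b), a normalized fitting model has $A'=\varepsilon A$ with $\varepsilon=\pm1$. Since $f'_t=f_t$, we get $c'_t=\varepsilon^tc_t$ for $t>n$. Since $g'_u=g_u$, we get $\Sigma'c_u=\Sigma c_u$ for $u\in\mathcal M$. These vectors span $\mathbb R^n$ for almost every path, so $\Sigma'=\Sigma$. Then $g'_t=g_t$ gives $c'_t=\varepsilon^tc_t$ for $t\le n$, and (5) gives $R'=R$. ∎

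### A.3 Proof of Corollary 1

**Proof.** Use coordinates with $\Sigma=I$.

(a) By (8), $(UA)^k$ and $A^k$ have the same singular values for every $k$. Apply the spectral radius formula to the $j$-th exterior power. It shows that the product of the $j$ largest eigenvalue moduli is the same for $UA$ and $A$, for every $j$.

(b) Recall that $\Sigma=\sum_{k\ge0}A^kQ(A^k)^T$ and $Q=\Sigma-A\Sigma A^T$. So, for $\Xi$ commuting with $A$, the condition $\Xi Q+Q\Xi^T=0$ is equivalent to $\Xi+\Xi^T=0$.

If a continuous symmetry $\Xi$ exists, then $e^{s\Xi}\in G$ for all $s$, and $\Xi$ has an eigenvalue $i\omega\ne0$. Triangularizing $A$ and $\Xi$ together shows that $e^{s\Xi}A$ has an eigenvalue $e^{is\omega}\lambda$ with $\lambda\ne0$. This gives a continuum of spectra.

If none exists, consider the map $V\mapsto VAV^{-1}A^{-1}$ from the Lie group $G$ to itself. Its differential at $I$ is $\Xi\mapsto\Xi-A\Xi A^{-1}$. This is injective, because the Lie algebra of $G$ consists of skew matrices. By the inverse function theorem, every $U\in G$ near $I$ satisfies $UA=VAV^{-1}$ for some $V$.

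(c) The existence of a nonscalar matrix commuting with both $AA^T$ and $A^TA$ is an algebraic condition on $A$. It suffices to give one real matrix for which it fails. Take a positive definite tridiagonal matrix $J$ with nonzero subdiagonal entries. Its eigenvalues are distinct. Write $J=OD^2O^T$ with $O$ orthogonal and $D$ diagonal, and put $A=OD$. A matrix commuting with $A^TA=D^2$ is diagonal, and a diagonal matrix commuting with $AA^T=J$ is scalar.

Thus the claim holds for almost every $A$ at each fixed $\Sigma$. Finally, every element of $\mathcal A$ commutes with $AA^T$ and $(A^TA)^{-1}$, so $G=\{\pm I\}$. ∎

### A.4 Proof of Theorem 2

**Proof.** Covariances between passes decay geometrically with the difference of the pass numbers. The Gaussian fourth-moment formula therefore gives $E\|\widehat K-K\|^2=O(N^{-1})$. The entries of $\widehat K-K$ are quadratic polynomials in Gaussian variables. By Gaussian hypercontractivity, their $L^8$ norms are bounded by a universal multiple of their $L^2$ norms. Hence $E\|\widehat K-K\|^8=O(N^{-4})$, and the Borel–Cantelli lemma gives $\widehat K-K=o(N^{-1/4})$ almost surely.

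The coefficients of (6) are smooth functions of $K$. So the threshold in Step 2 eventually selects exactly the singular values that tend to zero. From then on, $\widehat\Pi-\Pi=O(\|\widehat K-K\|)$, where $\Pi$ projects onto the solution space of (6).

By Theorem 1(a), $\Pi\zeta=(X,Y)=(PA,A^{-1}P^*)$, where $P$ has a density on $\mathcal A$. Since $I\in\mathcal A$, the matrix $P$ is invertible almost surely. Then $XY=PP^*$ has positive eigenvalues, so the principal inverse square root is analytic near it. This root is a real polynomial in $PP^*$. Since $\mathcal A$ is closed under $*$, the matrix $U=(PP^*)^{-1/2}P$ lies in $\mathcal A$, and it satisfies $UU^*=I$. Thus $U\in G$ and $\widehat A-UA=O(\|\widehat K-K\|)$. ∎

### A.5 Proof of Theorem 3

We compute the rank of the covariance map at one convenient point. We then transfer the result to every admissible basis.

Let $L\ge2n$ and $\mathcal U\subseteq\mathcal M$. Let $K^{\mathcal U}$ be the map given by (3) with $R=0$, restricted to the times in $\mathcal I\cup\mathcal U\cup\mathcal F$. We regard it as a polynomial map of $A$, the symmetric matrix $\Sigma$, and the corresponding $c_t$, without stability or positivity constraints.

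The kernel of its differential contains the similarity directions
$$(\delta A,\delta\Sigma,\delta c_t)=(\Xi A-A\Xi,\ \Xi\Sigma+\Sigma\Xi^T,\ -\Xi^Tc_t),\tag{9}$$
for which $\delta g_t=\Xi g_t$. Suppose that $g_1,\dots,g_n$ form a basis. Then the kernel is the direct sum of this $n^2$-dimensional space and the space $\mathcal N$ of kernel vectors with $\delta g_1=\dots=\delta g_n=0$.

Put $h=L-n$ and $k=\min\{|\mathcal U|,\lfloor n/2\rfloor\}$. Choose distinct times $u_1,\dots,u_k\in\mathcal U$, and let $J_b=\{2b-1,2b\}\cup\{n\}$. The *test point* is
$$A=\mathrm{diag}(\lambda_1,\dots,\lambda_n),\quad\Sigma=I,\quad c_i=c_{h+i}=e_i\ \ (i\le n),\quad c_{u_b}=\sum_{i\in J_b}e_i,\tag{10}$$
with distinct $\lambda_i>0$ and with $c_u=e_n$ at all other times in $\mathcal U$.

**Lemma 3** *For generic $\lambda$, the following hold at the test point. If $|\mathcal U|\ge\lfloor n/2\rfloor$, then $\mathcal N=0$. If $|\mathcal U|=\lfloor n/2\rfloor-1$, then $\dim\mathcal N=\binom n2-nk>0$.*

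**Proof.** Let $E_t=A^t(\delta W_t)A^t$, which is symmetric. Differentiating $g_t=W_tf_t$ gives
$$A^t\delta g_t=E_tc_t+A^{-t}\delta f_t.\tag{11}$$

Assume that $\delta g_i=0$ for $i\in\mathcal I$. The vectors $g_i$ and $f_{h+i}$ are nonzero multiples of $e_i$. Hence $\delta K_{t,\mathcal I}=0$ is equivalent to $\delta f_t=0$ for $t\in\mathcal U\cup\mathcal F$. Given this, $\delta K_{\mathcal F,u}=0$ is equivalent to $\delta g_u=0$ for $u\in\mathcal U$. The $\mathcal U\times\mathcal U$ block of $\delta K$ then vanishes as well. The blocks $\mathcal I\times\mathcal I$ and $\mathcal F\times\mathcal F$ vanish exactly when $(\delta f_j)_i=0$ and $(\delta g_{h+i})_j=0$ for $i\le j\le n$.

Given $(\delta A,\delta\Sigma)$, the conditions $\delta g_t=0$ for $t\le n$ and $\delta f_t=0$ for $t>n$ determine every $\delta c_t$ uniquely. So, by (11), $\mathcal N$ is isomorphic to the space of pairs $(\delta A,\delta\Sigma)$ satisfying
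$$(E_j)_{ij}=(E_{h+i})_{ij}=0\quad(i\le j\le n),\qquad E_uc_u=0\quad(u\in\mathcal U).\tag{12}$$

*The end conditions.* Write $\delta A$ uniquely as $\Xi A-A\Xi+A\,\mathrm{diag}(\eta)$, where $\Xi$ has zero diagonal. Put $Z=\delta\Sigma-\Xi-\Xi^T$. Differentiating (4) gives
$$E_t=A^t\Xi A^{-t}+A^{-t}\Xi^TA^t+Z-2t\,\mathrm{diag}(\eta).$$
Each diagonal entry is affine in $t$ and vanishes at two times. So $\eta=0$, and every $E_t$ has zero diagonal.

For $i<j$, put $\rho=\lambda_i/\lambda_j$. Then $(E_t)_{ij}=\Xi_{ij}\rho^t+Z_{ij}+\Xi_{ji}\rho^{-t}$. Its two prescribed zeros leave one free parameter $z_{ij}$:
$$(E_t)_{ij}=z_{ij}\psi_{ij}(t),\qquad\psi_{ij}(t)=\rho^{-t}(\rho^t-\rho^j)(\rho^t-\rho^{h+i}),\qquad\Xi_{ji}=z_{ij}\rho^{h+i+j}.\tag{13}$$
Note that $\psi_{ij}(u)\ne0$ for $u\in\mathcal M$. Extend $z$ and $\psi$ symmetrically in their indices. The conditions at the times $u_b$ become
$$\sum_{i\in J_b\setminus\{l\}}z_{il}\psi_{il}(u_b)=0,\qquad1\le b\le k,\quad1\le l\le n.\tag{14}$$

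*The middle conditions.* Let $V=\{1,\dots,2k\}\cup\{n\}$. We claim that the equations with $l\in V$ force $z_{ij}=0$ for all $i,j\in V$.

First take $l\in J_b$. If $|J_b|=3$, these equations say that three numbers have all pairwise sums zero, so all three vanish. If $|J_b|=2$, they involve a single unknown, which vanishes. Thus $z$ vanishes within each $J_b$. In particular, $z_{in}=0$ for all $i\in V\setminus\{n\}$.

Next take $b<b'$, and write $\{i_1,i_2\}=\{2b-1,2b\}$ and $\{j_1,j_2\}=\{2b'-1,2b'\}$. The equations indexed by $(b,j_1)$, $(b,j_2)$, $(b',i_1)$ and $(b',i_2)$ now involve only the four unknowns $z_{i_\mu j_\nu}$. Eliminating them in turn shows that all four vanish unless
$$\frac{r_{i_1j_1}r_{i_2j_2}}{r_{i_1j_2}r_{i_2j_1}}=1,\qquad r_{ij}:=\frac{\psi_{ij}(u_b)}{\psi_{ij}(u_{b'})}.\tag{15}$$

By (13), $r_{ij}\to1$ as $\lambda_i/\lambda_j$ tends to $0$ or $\infty$. As $\lambda_i/\lambda_j\to1$,
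$$r_{ij}\to\frac{(u_b-j)(u_b-h-i)}{(u_{b'}-j)(u_{b'}-h-i)}.$$
This limit is nonzero, and it equals $1$ only if $u_b+u_{b'}=h+i+j$. Choose one of the four pairs $(i,j)$ for which that equality fails. Let $\lambda_i,\lambda_j\to1$, and let the other two eigenvalues tend to $0$ and $\infty$. The ratio in (15) then has a limit different from $1$. It is a rational function of $\lambda$, so for generic $\lambda$ equation (15) fails for all $b<b'$. This proves the claim.

*The dimension.* If $k=\lfloor n/2\rfloor$, then $V=\{1,\dots,n\}$ and $\mathcal N=0$.

If $k=\lfloor n/2\rfloor-1$, then $|V|=2k+1$. Keep only the $k(2k+1)$ unknowns within $V$ and the $k(n-2k-1)$ unknowns $z_{2b,l}$ with $l\notin V$. This turns (14) into a square system of size $nk$. The first group of unknowns vanishes by the claim. The equation indexed by $(b,l)$ with $l\notin V$ then gives $z_{2b,l}=0$. So (14) has full row rank $nk$, and the dimension formula follows. ∎

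Let $\chi$ denote the coefficient vector of the characteristic polynomial of $A$.

**Lemma 4** *Let $k=\lfloor n/2\rfloor-1$, $L=2n+k$ and $d=2n^2+n+2nk$. The differential of $K^{\mathcal M}$ has rank at most $d$ everywhere. At some point whose vectors $c_t$ are those of (10), its rank is $d$ and the differential of $(K^{\mathcal M},\chi)$ has rank at least $d+1$.*

**Proof.** On the dense open set where $A$ and $H$ are invertible, the noise-free entries satisfy $K_{tu}=K_{t,\mathcal I}H^{-1}K_{\mathcal F,u}$ for middle times $t\ge u$. So all entries are functions of the $d$ entries with an index in $\mathcal I\cup\mathcal F$. The rank is at most $d$ on this set, and hence everywhere.

At the test point, Lemma 3 gives the rank
$$\binom{n+1}2+nL-\dim\mathcal N=d.$$
Choose a vector in $\mathcal N$ with $z_{ij}\ne0$ for some $i<j$, and put $\rho=\lambda_i/\lambda_j$ and $t=h+j$. For any tangent vector, define the linear functional
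$$\beta=(\delta c_t+\Xi^Te_j)_i,$$
where $\Xi$ is obtained from $\delta A$ as in Lemma 3. For the chosen vector, $\delta f_t=0$ and $\eta=0$ give $\delta c_t+\Xi^Te_j=A^{-t}\Xi^TA^te_j$. By (13), $\beta=\rho^{-t}\Xi_{ji}\ne0$.

Now keep $A$ and all the vectors in (10) fixed, and replace $\Sigma$ by $I+\kappa(e_ie_j^T+e_je_i^T)$. For small $\kappa$ the rank remains $d$, so the kernel varies continuously. For small $\kappa\ne0$ it therefore contains a vector with $\beta\ne0$. Subtracting the similarity direction (9) gives a kernel vector with $\delta A=A\,\mathrm{diag}(\eta)$ and $(\delta c_t)_i=\beta$. Since $c_j=c_t=e_j$, differentiating the noise-free form of (3) gives
$$0=\delta\log\frac{K_{tj}}{\sqrt{K_{tt}K_{jj}}}=h\eta_j+\kappa\beta(\rho^h-1).$$
Hence $\eta_j\ne0$. The eigenvalues are distinct, so $\delta\chi\ne0$ on this kernel vector. ∎

**Lemma 5** *Let $F$ be $K^{\mathcal M}$ or $(K^{\mathcal M},\chi)$. Suppose that $dF$ has rank at least $r$ at some point whose vectors $c_t$ are those of (10). Then, for every admissible basis, $dF$ has rank at least $r$ at $(A,\Sigma,C(\sigma_1)^T,\dots,C(\sigma_L)^T)$ for almost every $(A,\Sigma,\sigma)$.*

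**Proof.** Let $\mathcal B$ be the set of lists $(c_1,\dots,c_L)$ for which $\mathrm{rank}\,dF<r$ for all $(A,\Sigma)$. This set is closed. It is preserved when one invertible matrix is applied to all the $c_t$, by similarity invariance. It is also preserved when each $c_t$ is multiplied by its own nonzero scalar, since this only rescales the covariance entries.

Suppose that the conclusion fails. By analyticity, $\mathcal B$ contains every list of values of $C^T$. We show that it then contains the list in (10), which is a contradiction.

The basis functions remain independent on any disc in $\mathcal Q$. Choose $n$ points of the disc at which the values of $C$ are independent. Choose a polynomial arc $\alpha$ in the disc that passes sufficiently close to these points. The entries of $C\circ\alpha$ are independent analytic functions, so their Wronskian is nonzero somewhere. After a shift of the parameter and a linear change of basis, these entries are $\tau^{i-1}+O(\tau^n)$ for $i=1,\dots,n$.

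Put $\tau=\epsilon s$, divide entry $i$ by $\epsilon^{i-1}$, and let $\epsilon\to0$. It follows that $\mathcal B$ contains every list of vectors of the form $(1,s,\dots,s^{n-1})^T$.

For $i<n$, put $b_i=\lceil i/2\rceil$ and $p_i=b_i+(-1)^i\epsilon$, where $0<\epsilon<1/2$. Define
$$\gamma(s)=\Big(\frac{b_1-p_1}{s-p_1},\ \dots,\ \frac{b_{n-1}-p_{n-1}}{s-p_{n-1}},\ 1\Big)^T.$$
Multiplying by $\prod_i(s-p_i)$ turns its entries into a basis of the polynomials of degree less than $n$. So $\mathcal B$ contains every list of values of $\gamma$.

Up to scaling, $\gamma(s)$ tends to $e_i$ as $s\to p_i$ and to $e_n$ as $s\to\infty$. Hence $\mathcal B$ contains every list made of the vectors $e_i$ and $\gamma(b)$, for integers $1\le b\le\lfloor n/2\rfloor$. Finally, $\gamma(b)\to\sum_{i\in J_b}e_i$ as $\epsilon\to0$. So $\mathcal B$ contains the list in (10). ∎

**Proof of Theorem 3.** (a) First let $L=\lfloor5n/2\rfloor-1$. By Lemmas 4 and 5, for almost every $(A,Q,\sigma)$ the differential of $K^{\mathcal M}$ has its maximal rank $d$, and that of $(K^{\mathcal M},\chi)$ has larger rank. By the constant rank theorem, the level set of $K^{\mathcal M}$ is locally a manifold whose tangent space is the kernel of the differential. This kernel contains a vector with $\delta\chi\ne0$. A short curve in the level set in that direction, with $R$ fixed, consists of valid models, because the model constraints are open.

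For smaller $L$, append generic waypoints, apply this result using Fubini's theorem, and discard the extra readings.

(b) Here $|\mathcal M|\ge\lfloor n/2\rfloor\ge1$. By Lemmas 1, 3 and 5, for almost every $(A,Q,\sigma)$ the matrix $H$ is invertible and $\mathcal N=0$. By (5), $R$ is a smooth function of $K$, so $\delta K=0$ also forces $\delta R=0$.

The normalized models form a manifold with coordinates $(A,\Sigma,(f_t)_{t>n},R)$. We have shown that $K$ is an immersion on this manifold at the normalized true model, so it is locally injective. Normalization is continuous near the true model, and the claim follows. ∎

### A.6 Proof of Theorem 4

The idea of deleting one measurement to pass from finitely many solutions to uniqueness comes from rigidity theory [Tanigawa, 2015]. We also use the following case of the fiber dimension theorem [Shafarevich, 2013]. If a regular map on a smooth irreducible complex variety has injective differential at one point, then the fiber through every point outside a proper algebraic subset is finite.

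**Proof.** It suffices to treat almost every normalized model, in the coordinates $(A,\Sigma,(f_t)_{t>n},R)$. We may assume that $H$ is invertible.

Fix $u\in\mathcal M$ and put $\mathcal U=\mathcal M\setminus\{u\}$, so that $|\mathcal U|\ge\lfloor n/2\rfloor$. On normalized models, $K^{\mathcal U}$ is a function of
$$\xi=(A,\Sigma,(f_t)_{t\in\mathcal U\cup\mathcal F}).$$
It extends to a regular map on the complex tuples with $A$ and $\Sigma$ invertible. By Lemma 3, its differential is injective at the normalized test point. So, for almost every real $\xi$, the fiber through $\xi$ is finite.

The matrix $W_u$ takes finitely many values $W^{(1)},\dots,W^{(p)}$ on this fiber, and these values do not depend on $f_u$. Almost every $f_u$ lies outside the kernels of all the nonzero matrices among the $W^{(j)}-W_u$.

Let $\theta'$ be any normalized fitting model. By (5), $R'=R$, $f'_u=f_u$ and $g'_u=g_u$. Hence $\xi'$ lies in the fiber through $\xi$, and $(W'_u-W_u)f_u=0$. For $f_u$ as above, this forces $W'_u=W_u$. The exceptional sets are semialgebraic, so Fubini's theorem applies. We conclude that, for almost every $\theta$, every normalized fitting model satisfies $W'_u=W_u$ for all $u\in\mathcal M$.

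Since $L\ge2n+4$, the set $\mathcal M$ contains four consecutive times $v-1,\dots,v+2$. Put $P=A'A^{-1}$. For $t=v-1,v,v+1$,
$$W_t=A'W_{t+1}A'^T=PW_tP^T.$$
So $U=A^vPA^{-v}$ satisfies $UW_tU^T=W_t$ for $t=-1,0,1$. This means that $UU^*=I$ and that $U$ commutes with $AA^*$ and $A^*A$. By Corollary 1(c), for almost every $\theta$ we have $U=\varepsilon I$ with $\varepsilon=\pm1$.

Thus $A'=\varepsilon A$, and $W'_v=W_v$ gives $\Sigma'=\Sigma$. Finally, $f'_t=f_t$ for $t>n$ and $g'_t=g_t$ for $t\le n$ give $c'_t=\varepsilon^tc_t$ for all $t$. So $\theta'$ is $\theta$ or $\theta^-$. ∎
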